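\documentclass[final]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\hat{\theta}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{The Optimal Tradeoff Between Samples and Travel\\ Under Unknown Nonuniform Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile sensor searching for the change point of a step function pays for both measurement and motion. Quantile search trades one cost against the other, but its distance guarantee assumes noiseless data and its noisy error guarantee assumes a known, constant flip probability. We determine the optimal tradeoff when the noise is unknown and varies with location. Suppose that a measurement at distance $u$ from the change point is correct with probability at least $(1+g(u))/2$, where $g$ is any nondecreasing function. We show that limiting the expected wasted travel to $1/m$ adds a term of order $m\int_\eps^1 g(u)^{-2}du$ to the number of samples needed for accuracy of order $\eps$. One algorithm, which we call \textit{wager search}, attains the resulting sample complexity for every $g$ and meets the travel limit however weak the signal is. A matching lower bound holds even for procedures that know $g$. For Tsybakov noise with exponent at least $3/2$ and a tight travel limit, we also find the exact leading constant. Under uniform noise, the error exponent improves on that of quantile search by a factor of order $m$.
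\end{abstract}

\section{Introduction}

Active learning is usually judged by the number of labels it requests. When the labels are collected by a vehicle, the path between requests can cost more than the requests themselves. Lipor, Wong, Scavia, Kerkez, and Balzano \cite{lipor} met this difficulty when mapping low-oxygen water in Lake Erie. They reduced the task to locating a change point $\theta\in[0,1]$ and proposed \textit{quantile search}, which advances a fraction $1/m$ into the region of uncertainty. Without noise, and for uniformly distributed $\theta$, its expected error after $n$ samples is $\frac14(1-2(m-1)/m^2)^n$ and its expected distance is $\frac12+\frac1{2m-2}$ \cite[Thms.~1--2]{lipor}. If measurements are flipped with known probability $p$, a discretized version satisfies \cite[Thm.~3]{lipor}
\begin{equation}\label{eq:pqs}
\sup_\theta\bE|\est-\theta|\le2\Big(1-\frac{1-2\sqrt{p(1-p)}}{m}\Big)^{n/2}.
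\end{equation}
Both error exponents are of order $1/m$. Travel under noise, nonuniform noise, and unknown noise were left open.

These three issues arise together in the motivating problem. A thresholded oxygen reading becomes less reliable as the concentration nears the threshold, at a rate that the operator does not know. The vehicle therefore has the least information exactly where it must decide whether it has gone too far.

In this paper, we treat the three issues at once. We present an algorithm that wastes at most $1/m$ units of travel in expectation, for every $\theta$ and every noise process whose flip probabilities do not exceed $1/2$ (Theorem~\ref{thm:dist}). If the flip probability at distance $u$ from $\theta$ is at most $(1-g(u))/2$, then, without knowing $g$, it has expected error $O(\eps)$ with a budget of
\[
O\Big(\int_\eps^1\Big(m+\frac1u\Big)\frac{du}{g(u)^2}\Big)
\]
samples (Theorem~\ref{thm:err}). We prove that this is optimal for every $g$ and $m$, up to absolute constant factors in the budget and the accuracy (Theorem~\ref{thm:low}). For Tsybakov noise the price of travel changes form at exponent $3/2$. At and above that exponent, we identify the sample complexity under a tight travel limit up to a factor $1+o(1)$ (Theorem~\ref{thm:sharp}).

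\section{Problem Formulation \& Related Work}

Let $f_\theta=\mathbf 1_{[0,\theta)}$ with $\theta\in[0,1]$, and let $\sigma(x)=2f_\theta(x)-1$ be the correct direction of travel at $x$. The sensor starts at $X_0\in[0,1]$. At time $t$ it chooses $X_t\in[0,1]$ from the history $\sG_{t-1}$ and observes $Y_t\in\{0,1\}$. Put $Z_t=2Y_t-1$ and define the \textit{margin}
\[
\Delta_t=\sigma(X_t)\,\bE[Z_t\mid\sG_{t-1}],
\]
so that the conditional flip probability is $(1-\Delta_t)/2$. We always assume $\Delta_t\ge0$. The margin may otherwise depend on the location and on the whole history.

A \textit{profile} is a nondecreasing function $g:[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$. The noise \textit{has profile $g$} if $\Delta_t\ge g(|X_t-\theta|)$ for all $t$. The noise of \cite{lipor} has profile $g\equiv1-2p$. Tsybakov noise with exponent $\kappa>1$ has $g(u)=cu^{\kappa-1}$ on $[0,1]$, with $0<c\le1$.

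With $D=\sum_{t=1}^n|X_t-X_{t-1}|$, we measure wasted travel by the \textit{detour}
\[
W=D+|X_n-\theta|-|X_0-\theta|.
\]
It equals twice the distance covered while moving away from $\theta$. If $X_0=0$, then $D\le\theta+W$, and $\bE W\le1/m$ gives $\bE D\le\frac12+\frac1m$ under the uniform prior.

Our bounds are expressed through
\begin{gather*}
I_0(\eps)=\int_\eps^1\frac{du}{g(u)^2},\qquad I_1(\eps)=\int_\eps^1\frac{du}{u\,g(u)^2},\\
\sN(\eps,\delta)=mI_0(\eps)+I_1(\eps)+\frac{\log(2/\delta)}{g(\eps)^2}.
\end{gather*}
Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between appearances. We call a random variable $\xi\ge0$ \textit{light} if $\bE e^{\xi/C}\le2$. By Jensen's inequality, a nonnegative combination of light variables with bounded total weight is light, regardless of dependence. We also use Ville's inequality \cite{ville}: a nonnegative supermartingale started at $M_0$ ever reaches $A$ with probability at most $M_0/A$.

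\subsection{Related Work}

Noiseless search with query and travel costs was studied by Hassin and Hotovely \cite{hassin}. After \cite{lipor}, the tradeoff was improved using time-varying quantiles \cite{utb} and dynamic programming \cite{mdp}. The closest subsequent work is that of Kearns, Jedynak, and Lipor \cite{kearns}, who solve a noiseless finite-horizon problem exactly and prove almost sure convergence of a noisy variant. We know of no published characterization of travel under nonuniform noise. A related restriction appears in \cite{chen}, where monotone arm sequences are shown to increase bandit regret.

When travel is free, noisy search goes back to \cite{bz}, and the Tsybakov rate $n^{-1/(2\kappa-2)}$ is due to Castro and Nowak \cite{castro}. Ramdas and Singh \cite{ramdas} and Yu, Banerjee, and Ritov \cite{yu} reach this rate up to logarithms without knowing $\kappa$. These methods begin by sampling across the interval or at its midpoint, so their worst-case detour is of constant order.

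Our construction borrows several ideas. Sequential tests are used inside bisection in \cite{frazier,yu}, and backtracking after wrong answers comes from \cite{feige,karp}. Testing by betting is surveyed in \cite{savi}, and staking in proportion to the margin is Kelly's rule \cite{kelly}. Our weight updates adapt the fixed-share method \cite{herbster}. The lower bound on travel uses a spatial form of the Shiryaev--Roberts statistic \cite{shiryaev,roberts}.

\section{Wager Search}

Quantile search uses small steps for as long as it runs, and this is what slows its convergence. Wager search uses small steps only to approach $\theta$ and then refines its estimate locally. Each move is authorized by a test that bets on the measurements. The tests share their weights over bet sizes, so the noise level need not be learned again at every location.

\subsection{Sequential Test}

Fix a budget $n\ge3$. Let $A=256$, $K=\lceil\log_4n\rceil$, and
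\[
\lambda_k=2^{-k},\qquad\pi_k=2^{k-K-1},\qquad1\le k\le K.
\]
The algorithm keeps weights $w_k$, initially $\pi_k$. Given a location $x$ and a set $\Sigma\subseteq\{-1,+1\}$ of permitted answers, $\mathrm{Test}(x,\Sigma)$ samples repeatedly at $x$. For $\omega\in\Sigma$, it maintains the product $F_k^\omega=\prod_t(1+\omega\lambda_kZ_t)$ over the samples of this test. It answers $\omega$ as soon as $\sum_kw_kF_k^\omega\ge A$. On answering, or on running out of samples, it updates
\begin{equation}\label{eq:update}
w_k\gets\frac{\pi_k+w_k}{4}+\frac{w_k}{6A}\sum_{\omega\in\Sigma}F_k^\omega.
\end{equation}
At that moment each sum $\sum_kw_kF_k^\omega$ is at most $3A/2$. By induction, $\sum_kw_k\le1$ and $w_k\ge\pi_k/4$ always hold.

\begin{lem}\label{lem:valid}
Given the past, a test at $x$ answers $-\sigma(x)$ with probability at most $1/A$.
\end{lem}
\begin{proof}
Since $\Delta_t\ge0$, the sum $\sum_kw_kF_k^{-\sigma(x)}$ is a nonnegative supermartingale starting at or below $1$. Apply Ville's inequality.
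\end{proof}

\begin{lem}\label{lem:time}
Fix $k\le K$. Mark some tests, each before it begins, such that every marked test permits the correct answer and has all margins at least $2\lambda_k$. Suppose the marked tests are covered by at most two blocks of consecutive tests, of (random) total length $L$. Then the number $T$ of samples in marked tests satisfies
\[
T\le4^k\big(CL+C(K-k+1)+\xi\big)
\]
with $\xi$ light.
\end{lem}
\begin{proof}
Write $\lambda=\lambda_k$, and let $G$ be the sum of $\log(1+\lambda\sigma(X_t)Z_t)$ over the marked samples. For each such sample,
\[
\bE\Big[\frac1{1+\lambda\sigma(X_t)Z_t}\,\Big|\,\sG_{t-1}\Big]=\frac{1-\lambda\Delta_t}{1-\lambda^2}\le e^{-\lambda^2}.
\]
Hence $\bE e^{\lambda^2T-G}\le1$, and $(\lambda^2T-G)_+$ is light.

Merge the blocks if they overlap. By \eqref{eq:update}, a marked test at $x$ multiplies $w_k$ by at least $F_k^{\sigma(x)}/(6A)$, and any other test multiplies it by at least $1/(6A)$. Over a whole block, $w_k$ grows by a factor of at most $4/\pi_k$. Therefore $G\le L\log(6A)+2\log(4/\pi_k)$.
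\end{proof}

\subsection{Search Procedure}

Algorithm~\ref{alg:ws} sweeps left, sweeps right, and then zooms in between the two stopping points. A sweep permits only one answer, so a wrong answer never turns the sensor around. Once past $\theta$, the sweep simply stalls.

\begin{algorithm}[t]
\caption{Wager Search}\label{alg:ws}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $n\ge3$, travel parameter $m\ge1$
\STATE \textbf{Initialize:} $h\gets1/(120m)$, $w\gets\pi$
\FOR{$\omega=-1$, then $\omega=+1$}
\STATE \textit{Sweep:} for $\lfloor n/3\rfloor$ samples, run $\mathrm{Test}(\cdot,\{\omega\})$ repeatedly, starting at the current location and moving by $\omega h$ (clipped to $[0,1]$) between tests
\ENDFOR
\STATE let $a\le b$ be the last sample locations of the two sweeps; if $a=b$, return $a$
\STATE \textit{Zoom:} $q\gets b$, $s\gets h$
\WHILE{samples remain}
\STATE obtain answers at $x=q-3s,\,q-s,\,q+s,\,q+3s$: use $+$ if $x<a$, use $-$ if $x\ge b$, and otherwise run $\mathrm{Test}(x,\{\pm1\})$
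\IF{the answers are ${+}{-}{-}{-}$, ${+}{+}{-}{-}$, or ${+}{+}{+}{-}$}
\STATE $q\gets q-2s$, $q$, or $q+2s$, respectively; $s\gets s/2$
\ELSE
\STATE $\omega\gets+1$ if all answers are $+$, and $\omega\gets-1$ if not
\STATE $q\gets$ whichever of $q$, $q+2\omega s$ is in $b+4s\bZ$; $s\gets2s$
\ENDIF
\ENDWHILE
\STATE return a median $\est$ of the zoom's sample locations, counted with multiplicity
\end{algorithmic}
\end{algorithm}

Let $\theta'$ be the point of $[a,b]$ nearest to $\theta$. We call an answer at $x$ in the zoom \textit{correct} if it is $+$ exactly when $x<\theta'$. Answers outside $[a,b)$ are correct and cost neither samples nor travel. For $x\in[a,b)$, the correct answer is $\sigma(x)$, and $|x-\theta|\ge|x-\theta'|$.

One pass through the while loop is a \textit{round}. By Lemma~\ref{lem:valid}, a round contains a wrong answer with conditional probability at most $1/64$. For the analysis, we continue the zoom forever by supplying correct answers after the budget runs out. Throughout, $s\in h2^{\bZ}$ and $q\in b+2s\bZ$. At the start of round $r\ge0$, define
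\begin{gather*}
B_r=\min\{i\ge0:\ -3\cdot2^is_r<\theta'-q_r\le3\cdot2^is_r\},\\
V_r=s_r4^{B_r}.
\end{gather*}

\begin{lem}\label{lem:contract}
Each sweep moves an expected distance of at most $\frac{256}{255}h$ away from $\theta$. Moreover, $\bE4^{B_0}\le\frac{64}{63}$, and the conditional mean of $V_{r+1}$ at the start of round $r$ is at most $\frac58V_r$.
\end{lem}
\begin{proof}
Let $H$ count the wrong answers in a sweep. After the sweep passes $\theta$, it can begin another test only by answering the current one wrongly. Hence $\bP(H\ge i)\le A^{-i}$. At most one step crosses $\theta$, so the distance moved away from $\theta$ is at most $(1+H)h$. This gives the first claim. For the second sweep it also gives $0\le b-\theta'\le(1+H)h$. Thus $B_0\le H$ and $\bE4^{B_0}\le\sum_{i\ge0}(4/A)^i=\frac{64}{63}$.

Let primes denote values after a round. There are three cases.
\begin{itemize}
\item In a correct round with $B=0$, we have $s'=s/2$ and $|\theta'-q'|\le s$, so $B'=0$.
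\item In a correct round with $B\ge1$, all answers agree, $s'=2s$, and $q$ stays fixed or moves toward $\theta'$ without passing it. So $B'\le B-1$.
\item In any round, $|\theta'-q'|\le5\cdot2^Bs$. So $B'\le B+2$ if $s'=s/2$, and $B'\le B$ if $s'=2s$.
\end{itemize}
Thus $V'\le V/2$ in a correct round and $V'\le8V$ always. The last claim follows from $\frac12+\frac8{64}=\frac58$.
\end{proof}

The same cases show that the loop terminates. Rounds without samples are correct, and enough consecutive correct rounds give $B=0$ and $2s<b-a$. One of the two points that bracket $\theta'$ then lies in $[a,b)$.

The next lemma shows that the zoom passes quickly through any range of scales, however long it took to get there.

\begin{lem}\label{lem:window}
Fix $\rho\ge1$, and let $v\in h2^{\bZ}$ be determined at the start of the zoom. The rounds with $s_r\le v$ and $V_r\ge v/\rho$ lie in one block of at most $C\log(2\rho)+\xi$ consecutive rounds, with $\xi$ light.
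\end{lem}
\begin{proof}
We first check that $\Phi_r=(4^{B_r}-2)/s_r$ is a supermartingale, using the three cases above. If $B=0$, then $s\Phi=-1$, while the conditional mean of $s\Phi'$ is at most $-2+\frac{30}{64}$. If $B\ge1$, then $s\Phi'\le4^B/8-1$ in a correct round and $s\Phi'\le32\cdot4^B-4$ always. Its conditional mean is then at most $\frac584^B-1\le4^B-2$.

Let $\tau$ be the first round with $s_\tau\le v$. It is finite almost surely because $s_r\le V_r\to0$. If $v\ge h$, then $\tau=0$ and $V_\tau/v\le4^{B_0}$. If $v<h$, then $s_\tau=v$ and $\Phi_{r\wedge\tau}\ge-1/v$. Conditionally on the sweeps, Fatou's lemma then bounds the mean of $V_\tau/v=2+v\Phi_\tau$ by $2+v\Phi_0\le2+4^{B_0}$. Altogether, $\bE[V_\tau/v]\le4$.

Lemma~\ref{lem:contract} and Ville's inequality now give, for every integer $j\ge0$,
\[
\bP(V_r\ge v/\rho\text{ for some }r\ge\tau+j)\le4\rho\,(5/8)^j,
\]
which proves the claim.
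\end{proof}

\subsubsection{Convergence of Estimation Error}

The algorithm receives none of $g$, $\eps$, and $\delta$, so the following guarantee holds for all of them at once.

\begin{thm}\label{thm:err}
There is an absolute constant $C_0$ such that, for all $\theta,X_0\in[0,1]$, all noise with profile $g$, and all $\eps,\delta\in(0,1)$, wager search satisfies
\begin{enumerate}
\item[(i)] $\bP(|\est-\theta|>2\eps)\le\delta$ if $n\ge C_0\,\sN(\eps,\delta)$;
\item[(ii)] $\bE|\est-\theta|\le6\eps$ if $n\ge2C_0\,(mI_0(\eps)+I_1(\eps))$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $k(u)$ be the least $k\ge1$ with $2\lambda_k\le g(u)$. Then
\begin{equation}\label{eq:class}
4g(u)^{-2}\le4^{k(u)}\le16g(u)^{-2}.
\end{equation}
The nonempty sets $U_k=\{u\in(\eps,1]:k(u)=k\}$, $k\le k(\eps)$, are intervals that partition $(\eps,1]$. Under the hypothesis of (i), with $C_0$ large, $k(\eps)\le K$. We bound the number of samples spent in each interval.

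In the sweep with direction $\omega$, mark the tests at points $x$ with $\omega(\theta-x)\in U_k$. They form one block of length at most $1+|U_k|/h$.

In the zoom, mark the tests with $|x-\theta'|\in U_k$. Let $u_k\le v_k$ be the endpoints of $U_k$, and choose $v\in h2^{\bZ}\cap(v_k,2v_k]$. Every point of round $r$ is within $6V_r$ of $\theta'$, so a round containing a marked test has $V_r\ge u_k/6$. Lemma~\ref{lem:window}, with $\rho=12v_k/u_k$, covers those rounds that have $s_r\le v$.

A round with $s_r>v$ uses only points of $b+2v\bZ$, and at most one such point $x^*$ lies within $v_k$ of $\theta'$. Round $r$ can use $x^*$ only if $x^*-b$ is an odd multiple of $s_r$. This forces $s_r$ to equal a single value $s^*$ that is determined at the start of the zoom. (Set $s^*=h$ if there is no such value.) Lemma~\ref{lem:window}, applied to $s^*$ with $\rho=1$, covers these rounds. The marked tests therefore lie in two blocks of total length at most $C+C\log(v_k/u_k)+\xi$.

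By Lemma~\ref{lem:time}, in each of the three phases the number of samples marked for $U_k$ is at most
\[
4^k\Big(C\int_{U_k}\Big(m+\frac1u\Big)du+C(K-k+1)+\xi_k\Big).
\]
Sum over $k\le k(\eps)$, using \eqref{eq:class}, the geometric growth of $4^k$, and $4^{K-k(\eps)}\le ng(\eps)^2$. The total for the phase is at most
\[
C\Big(mI_0(\eps)+I_1(\eps)+\frac{\log(ng(\eps)^2)+\xi}{g(\eps)^2}\Big)
\]
with $\xi$ light. With probability at least $1-\delta$, we have $\xi\le C\log(6/\delta)$ in all three phases. Also $ng(\eps)^2\ge C_0\log2$, and $(\log z)/z\to0$ as $z\to\infty$. For large enough $C_0$, each total is then less than $n/12\le\frac12\lfloor n/3\rfloor$.

On this event $a\le\theta+\eps$, since otherwise every sample of the first sweep would be marked. Likewise $b\ge\theta-\eps$. Hence $|\theta'-\theta|\le\eps$. If $a=b$, then $\est=\theta'$. Otherwise, more than half of the zoom's samples lie within $\eps$ of $\theta'$, and so does their median. This proves (i).

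For (ii), let $2\eps\le u<1$ and $\delta_u=2(\eps/u)^2$. Monotonicity of $g$ gives $g(u)^{-2}\log(u/\eps)\le I_1(\eps)-I_1(u)$. Hence $\sN(u,\delta_u)\le2(mI_0(\eps)+I_1(\eps))$, and (i) yields
\[
\bE|\est-\theta|\le4\eps+2\int_{2\eps}^\infty2(\eps/u)^2\,du=6\eps.\qedhere
\]
\end{proof}

\subsubsection{Distance Traveled}

The travel guarantee needs no profile. It holds even if every measurement is a fair coin flip.

\begin{thm}\label{thm:dist}
For every $\theta$, $X_0$, and $n$, and all noise with $\Delta_t\ge0$, wager search satisfies $\bE W\le1/m$. In particular, $\bE D\le|X_0-\theta|+1/m$.
\end{thm}
\begin{proof}
Within $[a,b]$, moving away from $\theta$ is the same as moving away from $\theta'$, and a move ending at $x$ does so for a distance of at most $|x-\theta'|$. Round $r$ therefore contributes at most $4|q_r-\theta'|+8s_r\le20V_r$. By Lemma~\ref{lem:contract},
\[
\bE W\le2h\Big(2\cdot\frac{256}{255}+20\cdot\frac83\cdot\frac{64}{63}\Big)<120h=\frac1m.\qedhere
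\]
\end{proof}

\subsubsection{Unknown Budget}\label{sec:anytime}

Detours add when paths are joined. For $j=1,2,\dots$, run wager search with budget $2^{j+1}$ and parameter $mj(j+1)$, starting each run where the previous one ended and spending any unused samples in place. The entire infinite path then has expected detour at most $1/m$. After $n\ge4$ samples, the last completed run had budget at least $n/4$. Its estimate satisfies Theorem~\ref{thm:err} with $n/4$ in place of $n$ and $Cm\log^2n$ in place of $m$.

\section{Optimality of the Tradeoff}

Fix $g$ and $X_0=0$. Call a procedure \textit{feasible} if
\[
\bE W\le1/m\quad\text{and}\quad\bP(|\est-\theta|>\eps)\le\delta
\]
for every $\theta$ and all noise with profile $g$. The procedure may know $g$, randomize, and stop at a random time. Let $n^*(\eps,\delta,m)$ be the infimum of the worst-case expected number of samples over feasible procedures. Our lower bounds use only \textit{instances} in which the flips are independent and the margin is a function of location.

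\subsection{Lower Bound}

Let $\kl$ denote binary relative entropy. Taylor's theorem gives, for $0\le d'\le d<1$,
\begin{equation}\label{eq:kl}
\kl\Big(\frac{1+d}2,\frac{1-d'}2\Big)\le\frac{(d+d')^2}{2(1-d^2)}.
\end{equation}
Say that $x$ is \textit{reached} if $X_t\ge x$ for some $t$. Since $W\ge2(\max_tX_t-\theta)_+$, a feasible procedure satisfies
\begin{equation}\label{eq:over}
\int_\theta^1\bP(x\text{ is reached})\,dx\le\frac1{2m}.
\end{equation}
On the other hand, on any instance $P$ with $\theta=1$ and profile $g$,
\begin{equation}\label{eq:reach}
P(y\text{ is reached})\ge1-2\delta\quad\text{for }0\le y<1-2\eps.
\end{equation}
To see this, alter $P$ so that all measurements on $[y,1]$ equal $0$. The new instance has change point $y$ and profile $g$. The two laws agree on the event that $y$ is not reached, and no estimate is accurate for both.

The sensor must therefore cross most of the interval while remaining ready to stop anywhere. The next lemma counts the samples that this requires.

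\begin{lem}\label{lem:cell}
Let $\delta\le1/8$, and let $J=[y_0,y_0+\ell)$ with $y_0\ge0$ and $y_0+\ell<1-2\eps$. Let $P$ be an instance with $\theta=1$ and profile $g$ whose margin on $J$ is a constant $d\le1/2$. The number $T_J$ of samples that a feasible procedure takes in $J$ satisfies
\begin{multline*}
\frac{(d+g(\ell))^2}{2(1-d^2)}\,\bE_PT_J\\
\ge2(1-2\delta)^2\frac{(m\ell)^2}{1+m\ell}-\log(1+m\ell).
\end{multline*}
\end{lem}
\begin{proof}
Note that $g(\ell)\le g(1-y_0)\le d$. For $y\in J$, let $P_y$ have change point $y$, agree with $P$ on $[0,y)$, have margin $g(\ell)$ on $[y,y_0+\ell)$, and have margin $1$ beyond. It has profile $g$.

Follow the search until it stops or arrives at $y_0+\ell$, and let $\Lambda(y)$ be the running likelihood ratio of $P_y$ to $P$. Let $\mu$ be Lebesgue measure on $J$ plus an atom of mass $1/m$ at $y_0$. With $\bar x$ the larger of $y_0$ and the farthest point visited so far, define
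\[
R=\int_{[y_0,\bar x]}\Lambda(y)\,\mu(dy).
\]
Initially $R=1/m$. Let $S$ be the part of $J$ that is reached, and let $r(x)$ be the value of $R$ when the moving sensor first arrives at $x\in S$.

By change of measure,
\[
\bE_P[r(x);x\in S]=\int_{[y_0,x]}P_y(x\text{ is reached})\,\mu(dy).
\]
Integrating over $x\in J$ and applying \eqref{eq:over} to each $P_y$ gives
\begin{equation}\label{eq:r}
\bE_P\int_Sr(x)\,dx\le\frac{\ell+1/m}{2m}.
\end{equation}

We next track $\log R$. Ground not yet visited has $\Lambda=1$, so $R$ grows at unit rate as the sensor advances over it. Motion therefore raises $\log R$ by $\int_Sdx/r(x)$ in total. A sample left of $J$ leaves $R$ unchanged. A sample in $J$ multiplies $R$ by $1-\beta+\beta\Lambda'$, where $\beta\in[0,1]$ is known beforehand and $\Lambda'$ is the one-sample likelihood ratio of mean $-g(\ell)$ to mean $d$. By concavity of the logarithm and \eqref{eq:kl}, this lowers $\log R$ by at most $\chi=(d+g(\ell))^2/(2(1-d^2))$ in conditional mean. These increments are bounded, and we may assume $\bE_PT_J<\infty$. The final value of $R$ has mean at most $\mu(J)=\ell+1/m$, so Jensen's inequality gives
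\begin{equation}\label{eq:rinv}
\bE_P\int_S\frac{dx}{r(x)}\le\log(1+m\ell)+\chi\,\bE_PT_J.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:reach}, the product of the left sides of \eqref{eq:r} and \eqref{eq:rinv} is at least $(\bE_P|S|)^2\ge(1-2\delta)^2\ell^2$. Rearranging proves the lemma.
\end{proof}

\begin{thm}\label{thm:low}
For every profile $g$ and all $m>0$, $0<\eps<1/8$, and $0<\delta\le1/8$,
\[
n^*(\eps,\delta,m)\ge\tfrac1{44}\big(mI_0(8\eps)+I_1(8\eps)\big).
\]
If also $g(8\eps)\le1/2$, then $n^*(\eps,\delta,m)\ge\frac1{50}\sN(8\eps,\delta)$.
\end{thm}
\begin{proof}
Take a feasible procedure whose expected number of samples is always at most $n$. We treat the three terms of $\sN$ in turn.

\textit{Travel.} For integers $i$ with $i\ell>2\eps$ and $(i+1)\ell\le1$, let $J_i=[1-(i+1)\ell,\,1-i\ell)$ and $d_i=g((i+1)\ell)$. Let $P$ have $\theta=1$, margin $d_i$ on $J_i$, and margin $1$ elsewhere. With the convention $I_0(u)=0$ for $u\ge1$, monotonicity gives
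\begin{equation}\label{eq:riemann}
\ell\sum_id_i^{-2}\ge I_0(2\eps+2\ell).
\end{equation}
Take $\ell=2/m$. If $d_i\le1/2$, Lemma~\ref{lem:cell} gives $\frac83d_i^2\,\bE_PT_{J_i}\ge\frac32-\log3>0.4$.

If $d_i>1/2$, consider the event that the right end of $J_i$ is reached before any sample is taken in $J_i$. Its probability is unchanged when the change point is moved to the left end of $J_i$, as in the proof of \eqref{eq:reach}. By \eqref{eq:over}, that probability is at most $1/(2m\ell)=1/4$. Then \eqref{eq:reach} gives $\bE_PT_{J_i}\ge1/2$.

In both cases $\bE_PT_{J_i}\ge1/(8d_i^2)$. Summing yields
\begin{equation}\label{eq:low0}
mI_0(2\eps+4/m)\le16n.
\end{equation}

\textit{Resolution.} We use a standard consequence of the chain rule and data processing (cf.~\cite[Lemma~1]{kcg}). For two instances $P,Q$ and an event $E$ determined when the procedure stops, $\kl(P(E),Q(E))$ is at most the $P$-expected sum of the one-sample relative entropies.

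Let $L$ be the largest integer with $2^{-L}>2\eps$, and let $\theta$ range over the midpoints of the dyadic intervals of length $2^{-L}$. Let $\Gamma_j$ be the dyadic interval of length $2^{-j}$ containing $\theta$. Put $S_i=\Gamma_{i-1}\setminus\Gamma_i$ for $1\le i<L$ and $S_L=\Gamma_{L-1}$. The instance $P_\theta$ with margin $g_i=g(2^{1-i})$ on $S_i$ has profile $g$. Let $t_i$ be the expected number of samples in $S_i$, averaged over $\theta$.

Fix $0\le j<L$ and a dyadic interval $\Gamma$ of length $2^{-j}$. The $M=2^{L-j}$ instances with $\theta\in\Gamma$ agree outside $\Gamma$. Let $Q$ agree with them there and return fair coin flips on $\Gamma$. Their success events are disjoint. On average, these events have probability at least $7/8$ under their own instances and at most $1/M$ under $Q$. Also, $\kl(\frac78,\frac1M)\ge\frac78\log M-0.38\ge\frac14\log M$, and $\kl(\frac{1+d}2,\frac12)\le d^2$. Joint convexity of $\kl$, followed by averaging over $\Gamma$, gives
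\[
\frac{\log2}{4}(L-j)\le\sum_{i>j}g_i^2t_i.
\]
Multiply by $g_{j+1}^{-2}-g_j^{-2}\ge0$, reading $g_0^{-2}$ as $0$, and sum over $j$. Since $2^{1-L}\le8\eps$, the result is
\begin{equation}\label{eq:low1}
n\ge\sum_{i=1}^Lt_i\ge\frac{\log2}4\sum_{i=1}^Lg_i^{-2}\ge\frac14I_1(8\eps).
\end{equation}
If $8\eps\le u<2\eps+4/m$, then $m<6/u$. Hence \eqref{eq:low0} and \eqref{eq:low1} give
\[
mI_0(8\eps)+I_1(8\eps)\le16n+7I_1(8\eps)\le44n.
\]

\textit{Confidence.} Let $d=g(8\eps)\le1/2$. Compare $\theta=0$ with $\theta=3\eps$, using margin $d$ on $[0,3\eps)$ and margin $1$ elsewhere. By \eqref{eq:kl},
\[
\tfrac83d^2n\ge\kl(1-\delta,\delta)\ge\tfrac12\log(2/\delta).
\]
The last term of $\sN(8\eps,\delta)$ is therefore at most $6n$.
\end{proof}

For $m\ge1$ and $g(8\eps)\le1/2$, Theorems~\ref{thm:err}--\ref{thm:low} combine into
\begin{equation}\label{eq:main}
\tfrac1{50}\sN(8\eps,\delta)\le n^*(\eps,\delta,m)\le\lceil C_0\,\sN(\eps/2,\delta)\rceil.
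\end{equation}
Some restriction on $g(8\eps)$ is needed here, because confidence is free without noise. For expected error, Markov's inequality and the first bound of Theorem~\ref{thm:low} match Theorem~\ref{thm:err}(ii) with no restriction on $g$.

\subsection{Exact Constant}

When the permitted detour is much smaller than the required accuracy, overshoot no longer limits the accuracy, and a single sweep suffices. We now make that sweep efficient by letting the sensor's position be proportional to the logarithm of its record wealth.

\begin{thm}\label{thm:sharp}
Let $g(u)=cu^{\kappa-1}$ on $[0,1]$, with $c$ and $\kappa\ge3/2$ fixed. Suppose that $\eps\to0$ and $\delta\to0$, with $\delta\ge1/m$ and $m\eps/\log m\to\infty$. Then
\[
n^*(\eps,\delta,m)=(4+o(1))\,m\int_{2\eps}^1\frac{du}{g(u)^2}.
\]
Every constant larger than $4$ is attained by a sampling rule that never reverses and does not use $g$, $\eps$, $\delta$, or the budget.
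\end{thm}
\begin{proof}
Fix $\alpha\in(0,1/4]$. Note that $I_0(2\eps)\to\infty$ because $\kappa\ge3/2$.

\textit{Lower bound.} Use the instance $P$ of \eqref{eq:riemann} with $\ell=\sqrt{\eps/m}$. Then $m\ell\to\infty$, $\ell/\eps\to0$, and $g(\ell)/d_i\to0$ uniformly in $i$. For cells with $d_i\le\alpha$, Lemma~\ref{lem:cell} gives
\[
\bE_PT_{J_i}\ge(4-o(1))(1-\alpha^2)\,m\ell\,d_i^{-2}.
\]
The other cells contribute at most $\alpha^{-2}$ to the left side of \eqref{eq:riemann}. Since $I_0(2\eps+2\ell)\sim I_0(2\eps)$, summing and then letting $\alpha\to0$ proves the lower bound.

\textit{Sampling rule.} For this proof, redefine $\lambda_k=\alpha(1+\alpha)^{-k}$ and $\pi_k=2^{-k-1}$ for $k\ge0$, and put $v=1/(2m(1+\alpha))$. Starting from $w_{0,k}=\pi_k$, let $M_t=\sum_kw_{t,k}$ and
\begin{gather*}
w_{t,k}=\frac{t\,w_{t-1,k}+\pi_kM_{t-1}}{t+1}\,(1+\lambda_kZ_t),\\
X_{t+1}=\min\Big\{1,\ v\log\max_{0\le j\le t}M_j\Big\}.
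\end{gather*}
Observe that $M_t\le(1+\alpha)M_{t-1}$.

\textit{Distance.} Let $\tau\ge0$ be the first time with $X_{\tau+1}\ge\theta$. If there is none, then $W=0$. Otherwise $M_\tau$ is a running maximum, $v\log M_\tau\le\theta+v\alpha$, and $M_t$ is a supermartingale from time $\tau$ on. Ville's inequality gives
\begin{equation}\label{eq:tail}
\bP\big(X_n>\theta+v(\alpha+z)\big)\le e^{-z},\qquad z\ge0.
\end{equation}
Hence $\bE W=2\,\bE(X_n-\theta)_+\le2v(1+\alpha)=1/m$.

\textit{Samples.} Put $u_0=(2-\alpha)\eps$. Let $U_k$ be the set of $u\in(u_0,1]$ for which $k$ is the least index with $\lambda_k\le g(u)$. The times $t\le n$ with $\theta-X_t\in U_k$ are consecutive. Let $T_k$ be their number, and let $G_k$ be the sum of $\log(1+\lambda_kZ_t)$ over them.

Suppose these times run from $t_1$ to $t_2$. Either $t_1=1$ or the sensor has just moved, so $X_{t_1}=v\log M_{t_1-1}$. Consequently
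\[
\frac{\pi_k}{t_2+1}\,e^{G_k}\le\frac{M_{t_2}}{M_{t_1-1}}\le(1+\alpha)\,e^{|U_k|/v},
\]
where the first inequality follows by iterating the recursion for $w_{t,k}$.

Each term of $G_k$ has conditional mean at least $\kl(\frac{1+\lambda_k}2,\frac12)\ge\lambda_k^2/2$. Its range has length $2\operatorname{artanh}\lambda_k\le2\sqrt2\,\lambda_k$. Hoeffding's lemma therefore gives
\[
\bE\exp\big(\alpha(1-2\alpha)\lambda_k^2T_k/2-\alpha G_k\big)\le1.
\]
By Markov's inequality and a union bound, with probability at least $1-1/n$ we have, for every $k$,
\[
\frac{1-2\alpha}2\lambda_k^2T_k\le\frac{|U_k|}v+\alpha+\Big(1+\frac1\alpha\Big)\log\frac{n+1}{\pi_k}.
\]
For $k\ge1$ and $u\in U_k$ we have $\lambda_k^{-2}\le(1+\alpha)^2g(u)^{-2}$, while $\lambda_0^{-2}=\alpha^{-2}$. Summing over the nonempty $U_k$ gives
\[
\sum_kT_k\le\frac{4(1+\alpha)^3}{1-2\alpha}\,mI_0(u_0)+O_\alpha\Big(m+\frac{\log(2n/g(u_0))}{g(u_0)^2}\Big).
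\]
Choose $n=\lceil4(1+\alpha)^4mI_0(u_0)/(1-2\alpha)\rceil$. Eventually $1/\eps\le m$, so the logarithm above is $O(\log m)$. Since $I_0(u_0)\to\infty$ and $I_0(u_0)\ge u_0\,g(2u_0)^{-2}$, the remainder is $o(mI_0(u_0))$. Thus $\sum_kT_k<n$ eventually, which means that $\theta-X_n\le u_0$.

By \eqref{eq:tail}, $X_n>\theta+\alpha\eps$ has probability at most $e^{\alpha-2\alpha m\eps}$. The estimate $\est=\min\{1,X_n+(1-\alpha)\eps\}$ is therefore within $\eps$ of $\theta$, except with probability $1/n+e^{\alpha-2\alpha m\eps}=o(1/m)$. The procedure is eventually feasible, and letting $\alpha\to0$ completes the proof.
\end{proof}

\subsection{Sampling Time}

Suppose, as in \cite{lipor}, that a sample takes time $\gamma$ and a unit of travel takes time $\eta$. A search followed by a trip to $\theta$ then takes $\gamma n+\eta W$ longer than a direct trip. The choice $m=\max\{1,\sqrt{\eta/(\gamma I_0(\eps))}\}$ gives accuracy $2\eps$, with probability at least $1-\delta$, in expected excess time
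\[
O\Big(\sqrt{\gamma\eta\,I_0(\eps)}+\gamma I_1(\eps)+\gamma\,\frac{\log(2/\delta)}{g(\eps)^2}\Big).
\]
Conversely, apply Theorem~\ref{thm:low} to any procedure, with $1/m$ equal to its worst-case expected detour, and use $\gamma mI_0+\eta/m\ge2\sqrt{\gamma\eta I_0}$. This shows that the expression is optimal in the same sense as \eqref{eq:main}.

\section{Examples \& Comparisons}

\subsection{Uniform Noise}

For $g\equiv1-2p$ we have $mI_0(\eps)+I_1(\eps)\le(m+\log(1/\eps))/(1-2p)^2$. Starting from $X_0=0$, wager search therefore satisfies, for every $\theta$,
\begin{gather*}
\bE D\le\theta+\frac1m,\\
\bE|\est-\theta|\le6\exp\Big(m-\frac{(1-2p)^2\,n}{2C_0}\Big).
\end{gather*}
Run with parameter $2m-2$ under the uniform prior, it travels no farther on average than \textit{noiseless} quantile search with parameter $m$, whatever the value of $p$. The exponent per sample in \eqref{eq:pqs} is at most $(1-2p)^2/m$, whereas ours does not depend on $m$. The version in Section~\ref{sec:anytime} keeps both properties without knowing $n$.

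We have not optimized $C_0$. For small $m$ and known $p$, the bound \eqref{eq:pqs} is numerically better, although it comes with no travel guarantee.

\subsection{Tsybakov Noise}

For $g(u)=cu^{\kappa-1}$ with $\kappa>1$, fixed $\delta\le1/8$, and small $\eps$, \eqref{eq:main} gives
\[
n^*\asymp\eps^{2-2\kappa}+m\times\begin{cases}1,&\kappa<3/2,\\ \log(1/\eps),&\kappa=3/2,\\ \eps^{3-2\kappa},&\kappa>3/2,\end{cases}
\]
with constants depending on $c$, $\kappa$, and $\delta$. The smallest detour compatible with the unconstrained error rate $n^{-1/(2\kappa-2)}$ is thus of order $1/n$, $(\log n)/n$, and $n^{-1/(2\kappa-2)}$ in the three cases. Below $3/2$, limiting travel has a cost that does not grow with the accuracy. Above $3/2$, that cost is dominated by the final approach to $\theta$.

The case $\kappa=2$ includes a field that crosses its threshold with nonzero slope and is read through Gaussian noise. There the minimax error over the class is of order $n^{-1/2}+m/n$ for $n\ge m$, and in the regime of Theorem~\ref{thm:sharp} we have $n^*\sim2m/(c^2\eps)$.

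\section{Conclusions \& Future Work}

We have determined the tradeoff among samples, accuracy, and travel for every monotone noise profile, up to absolute constants, and have shown that one algorithm attains it without knowing the profile. For Tsybakov noise with $\kappa\ge3/2$ and a tight travel limit, we have also found the leading constant.

Three questions remain. First, our lower bounds use instances whose mean response jumps at $\theta$. If the margin is also known to be bounded above near $\theta$, a strong signal certifies that $\theta$ is far away, and travel may become cheaper. Second, the constants of Algorithm~\ref{alg:ws} were chosen for ease of proof, and we have not tested it in simulation or in the field. Third, our analysis concerns new procedures, so the distance traveled by probabilistic quantile search itself is not settled here.

\end{document}
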